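\documentclass[final,3p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\begin{frontmatter}
\title{One column at a time: An elementary proof of sparse reconstruction by one-step thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Bajwa, Calderbank and Mixon on reconstructing sparse signals from noisy measurements by one-step thresholding.
We first show that most small subsets of an incoherent frame are well conditioned.
Earlier proofs of this fact combine decoupling with matrix concentration inequalities; ours deletes one column and applies Bessel's inequality.
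Next, we bound the self-interference of a sparse signal with a single scalar martingale.
Finally, we read off the reconstruction theorem from the normal equations, with weaker hypotheses, smaller error constants and a smaller failure probability than in the original.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Sparse signal processing relies on redundant spanning systems whose elements are nearly orthogonal.
Such a system is described by an $M\times N$ \emph{unit norm frame}, that is, a complex matrix $F$ of rank $M$ whose columns $f_1,\ldots,f_N$ are unit vectors.
One observes $y=Fx+e$, where $x$ has $K$ nonzero entries and $e$ is noise, and seeks an estimate of $x$.
The quality of the estimate is governed by the spectral norm $\|F\|_2$ and by the \emph{worst-case} and \emph{average coherence}:
\begin{equation*}
\mu_F:=\max_{i\neq j}|\langle f_i,f_j\rangle|,
\qquad
\nu_F:=\tfrac{1}{N-1}\max_{i}\Big|\sum_{j\neq i}\langle f_i,f_j\rangle\Big|.
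\end{equation*}
Bajwa, Calderbank and Jafarpour \cite{BCJ} introduced the latter parameter, together with the following condition:

\begin{definition}
An $M\times N$ unit norm frame $F$ has the \emph{Strong Coherence Property} when
\begin{equation*}
\mbox{(SCP-1)}~~~\mu_F\leq\tfrac{1}{164\log N}\qquad\mbox{and}\qquad\mbox{(SCP-2)}~~~\nu_F\leq\tfrac{\mu_F}{\sqrt{M}}.
\end{equation*}
\end{definition}

The main theorem of Bajwa, Calderbank and Mixon \cite[Theorem~4]{BCM} concerns \emph{one-step thresholding (OST)}, which selects the large entries of $F^*y$ and then solves a least-squares problem.
For frames with the Strong Coherence Property, it bounds the error of OST by a near-optimal noise term plus a best-approximation term.
The nonzero entries of $x$ have random locations but arbitrary values, and $K$ may be of order $N/(\|F\|_2^2\log N)$.

The proof in \cite{BCM} imports two substantial results.
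One is the support selection theorem \cite[Theorem~5]{BCJ}.
The other, and the deeper, is Tropp's theorem that a random set of $K$ columns of $F$ is well conditioned \cite{Tropp:cras}; see also \cite{CP,Tropp:acha}.
Tropp's argument rests on decoupling in the style of Bourgain and Tzafriri \cite{BT} and on the noncommutative Khintchine inequality.
The simplest earlier proof known to us is due to Chr\'etien and Darses \cite{CD}.
It passes from a uniform subset to independent selectors, decouples rows from columns by means of a Rademacher chaos, and then makes three applications of the matrix Chernoff inequality \cite{Tropp:user}, itself a consequence of Lieb's concavity theorem.
Later extensions \cite{BMW,RS}, including the recent one of Schnass \cite{Schnass}, also use decoupling and matrix concentration.

In this paper, we prove the reconstruction theorem without any of these tools.
Section~2 contains the new idea: the eigenvalues of a Gram matrix that lie far from $1$ are controlled by those of the Gram matrices with one vector deleted, and averaging over the deleted vector turns this comparison into a contraction.
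Section~3 bounds the self-interference of the signal and completes the proof.
Beyond elementary linear algebra and probability, the only result we quote is the Azuma--Hoeffding inequality \cite{Azuma,Hoeffding}.
Applied to real and imaginary parts, it says that complex martingale differences with deterministic bounds $|Y_k|\leq\gamma_k$ satisfy
\begin{equation}
\label{eq.azuma}
\Pr\bigg(\Big|\sum_kY_k\Big|>\tau\Big(\sum_k\gamma_k^2\Big)^{1/2}\bigg)\leq4\mathrm{e}^{-\tau^2/4}\qquad\mbox{for all }\tau>0.
\end{equation}

We close the introduction with notation.
Logarithms are natural, $N\geq2$ and $K\geq1$.
For an index set $\mathcal{S}$, the corresponding columns of $F$ and entries of $x$ are written $F_\mathcal{S}$ and $x_\mathcal{S}$.
For an integer $T$, the vector $x_T$ retains the $T$ largest entries of $x$ in modulus and is zero elsewhere.
The Euclidean norm is $\|\cdot\|$, a star is the adjoint, and a dagger is the pseudoinverse.
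We put $H:=F^*F-\mathrm{I}$, and we write $H[\mathcal{S}]:=F_\mathcal{S}^*F_\mathcal{S}^{}-\mathrm{I}$ for its principal submatrices, all of which have zero diagonal.
Taking the trace of $FF^*$ shows that $\|F\|_2^2\geq\frac{N}{M}\geq1$.
Finally, $\pi$ is always a uniformly random permutation of $\{1,\ldots,N\}$, so that $\mathcal{K}:=\{\pi(1),\ldots,\pi(K)\}$ is a uniformly random $K$-subset.

\section{Worst-case coherence and spectral norm: Conditioning of random columns}

Our aim in this section is to show that $\|H[\mathcal{K}]\|_2\leq\frac12$ with high probability.
As in \cite{CD,Tropp:cras}, we use the fact that the columns of $H[\mathcal{K}]$ are typically short.
The difference lies in the passage from column norms to the spectral norm.
For this, we split the eigenvector equation along a minor, a device familiar from the work of Erd\H{o}s, Schlein and Yau on Wigner matrices \cite{ESY}, and we exploit a spectral gap as Davis and Kahan do \cite{DK}.
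Our threshold moves slightly with each column, which recalls the barrier method of Batson, Spielman and Srivastava \cite{BSS}.

\begin{definition}
Let $W_s(\mathcal{S})$ be the sum of $\theta^2$ over the eigenvalues $\theta$ of $H[\mathcal{S}]$ with $|\theta|>s$, counted with multiplicity.
Let $P_s(\mathcal{S})$ be the orthogonal projection onto the span of the corresponding eigenvectors.
Both are zero if $\mathcal{S}$ is empty.
We call $\mathcal{S}$ \emph{$r$-light} if every column of $H[\mathcal{S}]$ has squared norm at most $r$.
\end{definition}

Subsets of an $r$-light set $\mathcal{S}$ are again $r$-light, and $W_s(\mathcal{S})\leq\mathrm{Tr}(H[\mathcal{S}]^2)\leq r|\mathcal{S}|$.
The following deterministic lemma takes the place of both decoupling and matrix concentration.

\begin{lemma}[Deleting one column]
\label{lem.delete}
Take $s\geq\frac14$ and $r>0$.
For every $r$-light set $\mathcal{S}$ and every index set $\mathcal{R}$,
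\begin{enumerate}
\item[(i)] $W_{s+8r}(\mathcal{S})\leq4\sum_{i\in\mathcal{S}}\|P_s(\mathcal{S}\setminus\{i\})\,F_{\mathcal{S}\setminus\{i\}}^*f_i\|^2$,
\item[(ii)] $\sum_{i=1}^N\|P_s(\mathcal{R})\,F_\mathcal{R}^*f_i\|^2\leq20\,\|F\|_2^2\,W_s(\mathcal{R})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), fix $i\in\mathcal{S}$ and list this index first, so that
\begin{equation*}
H[\mathcal{S}]=\begin{bmatrix}0&h^*\\h&B\end{bmatrix},
\qquad h:=F_{\mathcal{S}\setminus\{i\}}^*f_i,
\qquad B:=H[\mathcal{S}\setminus\{i\}],
\qquad \|h\|^2\leq r.
\end{equation*}
Put $P:=P_s(\mathcal{S}\setminus\{i\})$ and $Q:=\mathrm{I}-P$.
If $v=(v_i,u)$ is an eigenvector of $H[\mathcal{S}]$ whose eigenvalue satisfies $|\theta|>s+8r$, then
\begin{equation*}
\theta v_i=h^*Pu+h^*Qu\qquad\mbox{and}\qquad(\theta\mathrm{I}-B)u=v_ih.
\end{equation*}
Since $Q$ commutes with $B$ and $\|BQ\|_2\leq s$, the second equation gives
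\begin{equation*}
8r\|Qu\|\leq\|(\theta\mathrm{I}-B)Qu\|=|v_i|\,\|Qh\|\leq\sqrt{r}\,|v_i|.
\end{equation*}
Hence $|h^*Qu|\leq\frac18|v_i|\leq\frac12|\theta v_i|$, and the first equation gives $|\theta v_i|\leq2|(Ph)^*u|$.
Here, $(Ph)^*u$ is the inner product of $v$ with the vector $(0,Ph)$, which does not depend on $v$.
Let $v$ run through an orthonormal eigenbasis of the range of $P_{s+8r}(\mathcal{S})$, the same one for every $i$.
Bessel's inequality yields
\begin{equation*}
\sum_v\theta^2|v_i|^2\leq4\|Ph\|^2.
\end{equation*}
Summing over $i\in\mathcal{S}$ proves (i), because each $v$ has unit norm.

For (ii), put $P:=P_s(\mathcal{R})$.
The left-hand side equals
\begin{equation*}
\mathrm{Tr}(PF_\mathcal{R}^*FF^*F_\mathcal{R}^{}P)
\leq\|F\|_2^2\,\mathrm{Tr}(PF_\mathcal{R}^*F_\mathcal{R}^{}P)
=\|F\|_2^2\sum_{|\theta|>s}(1+\theta),
\end{equation*}
where $\theta$ now runs over eigenvalues of $H[\mathcal{R}]$.
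Since $|\theta|>\frac14$, we have $1+\theta\leq16\theta^2+4\theta^2$.
\end{proof}

Iterating this lemma gives the following version of Tropp's theorem.
The statement is known up to constants \cite{CD,Tropp:cras}; our contribution is the proof.

\begin{theorem}[Conditioning of random columns]
\label{thm.conditioning}
Let $F$ be an $M\times N$ unit norm frame, and suppose
\begin{equation}
\label{eq.hypotheses}
\mu_F\leq\frac{1}{26\log N}\qquad\mbox{and}\qquad K\leq\frac{N}{26^2\|F\|_2^2\log N}.
\end{equation}
Then $\|H[\mathcal{K}]\|_2\leq\frac12$ with probability at least $1-2N^{-2}$.
\end{theorem}

\begin{proof}
Put $L:=\log N$, $\epsilon:=\frac{1}{640L}$ and $r:=5\epsilon$.
Since $K\geq1$, \eqref{eq.hypotheses} forces $N\geq676\log2>400$.
Thus $L>1$ and $K\leq\frac{N}{676}$, and so \eqref{eq.hypotheses} implies
\begin{equation}
\label{eq.epsilon}
\mu_F^2L\leq\epsilon\qquad\mbox{and}\qquad\tfrac{K}{N-K}\|F\|_2^2\leq\epsilon.
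\end{equation}

We first check that $\mathcal{K}$ is usually $r$-light.
Fix $n$ and let $Y_j:=\frac{L}{\epsilon}|H_{jn}|^2$.
Since $\sum_j|H_{jn}|^2\leq\|F^*f_n\|^2\leq\|F\|_2^2$, \eqref{eq.epsilon} gives $0\leq Y_j\leq1$ and $\sum_jY_j\leq\frac{(N-K)L}{K}$.
For $k\leq K$, conditionally on $\pi(1),\ldots,\pi(k-1)$, the index $\pi(k)$ is uniform on more than $N-K$ values.
As $\mathrm{e}^Y\leq1+2Y$ on $[0,1]$, the conditional mean of $\exp(Y_{\pi(k)})$ is at most $1+\frac{2L}{K}$.
Markov's inequality therefore gives
\begin{equation*}
\Pr\bigg(\sum_{j\in\mathcal{K}}|H_{jn}|^2>r\bigg)
=\Pr\bigg(\sum_{k=1}^KY_{\pi(k)}>5L\bigg)
\leq\mathrm{e}^{-5L}\big(1+\tfrac{2L}{K}\big)^K\leq N^{-3}.
\end{equation*}
By a union bound over $n$, the set $\mathcal{K}$ is $r$-light except with probability at most $N^{-2}$.

Next, define
\begin{equation*}
w_k(s):=\binom{N}{k}^{-1}\sum_{\substack{|\mathcal{S}|=k\\\mathcal{S}\text{ is $r$-light}}}W_s(\mathcal{S}),
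\qquad
w(s):=\max_{0\leq k\leq K}w_k(s).
\end{equation*}
Take $s\geq\frac14$ and $1\leq k\leq K$, and sum Lemma~\ref{lem.delete}(i) over the $r$-light sets of size $k$.
Each $\mathcal{R}=\mathcal{S}\setminus\{i\}$ that appears is $r$-light, and each pair $(\mathcal{R},i)$ appears at most once.
Hence Lemma~\ref{lem.delete}(ii) and \eqref{eq.epsilon} give
\begin{equation*}
w_k(s+8r)\leq80\,\|F\|_2^2\,\tfrac{k}{N-k+1}\,w_{k-1}(s)\leq80\epsilon\,w(s)\leq\mathrm{e}^{-1}w(s).
\end{equation*}
Since $w_0=0$, it follows that $w(s+8r)\leq\mathrm{e}^{-1}w(s)$.
The function $w$ is nonincreasing, and there is room for $\lfloor4L\rfloor\geq3L$ steps of length $8r=\frac{1}{16L}$ between $\frac14$ and $\frac12$.
Therefore,
\begin{equation*}
w(\tfrac12)\leq N^{-3}w(\tfrac14)\leq N^{-3}rK\leq\tfrac14N^{-2}.
\end{equation*}
Finally, $\|H[\mathcal{K}]\|_2>\frac12$ implies $W_{1/2}(\mathcal{K})>\frac14$.
By Markov's inequality, the probability that this happens while $\mathcal{K}$ is $r$-light is at most $4w_K(\frac12)\leq N^{-2}$.
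\end{proof}

\section{Average coherence: From self-interference to reconstruction}

We now turn to signals.
Following \cite{BCJ} and \cite[Section~2.1]{BCM}, the values of a signal are fixed and only their locations are random:

\begin{definition}
\label{def.model}
A \emph{randomly placed $K$-sparse signal} is obtained from a fixed $a\in\mathbb{C}^K$ with nonzero entries by setting $x_{\pi(k)}:=a_k$ for $k\leq K$ and $x_{\pi(k)}:=0$ for $k>K$.
Its support is $\mathcal{K}$, and $\|x\|=\|a\|$.
\end{definition}

\subsection{Self-interference of sparse signals}

Even without noise, $F^*y$ differs from $x$ by the self-interference term $Hx$.
The idea of controlling this term with a martingale and \eqref{eq.azuma} comes from \cite{BCJ}.
We write the martingale explicitly, which lets us treat the indices on and off the support together.

\begin{lemma}[Self-interference]
\label{lem.interference}
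Let $F$ be an $M\times N$ unit norm frame satisfying (SCP-2), and let $x$ be a randomly placed $K$-sparse signal with $K\leq\min\{M,\frac{N}{3}\}$.
Then $\|Hx\|_\infty\leq13\mu_F\|x\|\sqrt{\log N}$ with probability at least $1-4N^{-3}$.
\end{lemma}

\begin{proof}
Fix $n$, put $X_k:=H_{n\pi(k)}$, and let $m_k$ be the average of $X_{k+1},\ldots,X_N$.
Then $m_{k-1}$ is the conditional mean of $X_k$ given $\pi(1),\ldots,\pi(k-1)$, and so the variables $D_k:=X_k-m_{k-1}$ are martingale differences with $|D_k|\leq2\mu_F$.
The identity $(N-k)m_k=(N-k+1)m_{k-1}-X_k$ says that $m_k=m_{k-1}-\frac{D_k}{N-k}$.
Hence $X_k=m_0+D_k-\sum_{\ell<k}\frac{D_\ell}{N-\ell}$, and
\begin{equation}
\label{eq.martingale}
(Hx)_n=\sum_{k=1}^Ka_kX_k=m_0\sum_{k=1}^Ka_k+\sum_{k=1}^Kb_kD_k,
\qquad
b_k:=a_k-\tfrac{1}{N-k}\sum_{\ell=k+1}^Ka_\ell.
\end{equation}
We use $\sum_k|a_k|\leq\sqrt{K}\|x\|$ twice.
First, since $|m_0|\leq\nu_F\leq\mu_F/\sqrt{M}$ and $K\leq M$, the term $m_0\sum_ka_k$ has modulus at most $\mu_F\|x\|$.
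Second, $\|b-a\|\leq\frac{K}{N-K}\|x\|\leq\frac12\|x\|$, so that $2\mu_F\|b\|\leq3\mu_F\|x\|$.
The $b_k$ are deterministic, and so \eqref{eq.azuma} with $\tau=4\sqrt{\log N}$ bounds the modulus of $\sum_kb_kD_k$ by $12\mu_F\|x\|\sqrt{\log N}$, except with probability at most $4N^{-4}$.
Since $N\geq3K\geq3$, we have $\log N>1$.
Adding the two bounds in \eqref{eq.martingale} and taking a union bound over $n$ finishes the proof.
\end{proof}

This lemma also yields the Weak Restricted Isometry Property of \cite[Theorem~3]{BCM}, by the deduction used there.
Indeed, if $N\geq128$ and $2K\log N\leq\min\{\delta^2/(100\mu_F^2),M\}$, then the lemma applies, and with probability at least $1-4N^{-3}>1-4KN^{-2}$,
\begin{equation*}
\big|\|Fx\|^2-\|x\|^2\big|=|x^*Hx|\leq\sqrt{K}\,\|x\|\,\|Hx\|_\infty\leq13\mu_F\sqrt{K\log N}\,\|x\|^2\leq\delta\|x\|^2.
\end{equation*}

\subsection{One-step thresholding with noisy measurements}

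Let $y=Fx+e$, where the entries of $e\in\mathbb{C}^M$ are independent, circularly symmetric complex Gaussians of mean zero and variance $\sigma^2$.
Given a threshold $\lambda$, OST returns
\begin{equation}
\label{eq.ost}
\hat{\mathcal{K}}:=\{n:|(F^*y)_n|>\lambda\},
\qquad
\hat{x}_{\hat{\mathcal{K}}}:=(F_{\hat{\mathcal{K}}})^\dagger y,
\qquad
\hat{x}_n:=0~\mbox{ for }n\notin\hat{\mathcal{K}}.
\end{equation}
We keep the notation of \cite{BCM}.
The signal-to-noise ratio is $\textsf{snr}:=\|x\|^2/(M\sigma^2)$, and for $t\in(0,1)$, the entries above the noise floor and above the self-interference floor are indexed by
\begin{equation*}
\mathcal{T}_\sigma(t):=\Big\{n:|x_n|>\tfrac{2\sqrt2}{1-t}\sqrt{2\sigma^2\log N}\Big\},
\qquad
\mathcal{T}_\mu(t):=\Big\{n:|x_n|>\tfrac{20}{t}\mu_F\|x\|\sqrt{2\log N}\Big\}.
\end{equation*}

\begin{theorem}[Reconstruction by one-step thresholding]
\label{thm.main}
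Let $F$ be an $M\times N$ unit norm frame, let $x$ be a randomly placed $K$-sparse signal, and assume (SCP-2) and \eqref{eq.hypotheses}.
For any $t\in(0,1)$, run \eqref{eq.ost} with
\begin{equation*}
\lambda=\sqrt{2\sigma^2\log N}\,\max\Big\{\tfrac{10}{t}\mu_F\sqrt{M\,\textup{\textsf{snr}}},\tfrac{\sqrt2}{1-t}\Big\},
\end{equation*}
and put $T:=|\mathcal{T}_\sigma(t)\cap\mathcal{T}_\mu(t)|$.
Then with probability exceeding $1-3N^{-2}$, we have both $\mathcal{T}_\sigma(t)\cap\mathcal{T}_\mu(t)\subseteq\hat{\mathcal{K}}\subseteq\mathcal{K}$ and
\begin{equation}
\label{eq.error}
\|x-\hat{x}\|
\leq4\sqrt{\sigma^2|\hat{\mathcal{K}}|\log N}+2\|x_{\mathcal{K}\setminus\hat{\mathcal{K}}}\|
\leq4\sqrt{\sigma^2K\log N}+2\|x-x_T\|.
\end{equation}
\end{theorem}

\begin{proof}
Recall that \eqref{eq.hypotheses} forces $N>400$; with $\|F\|_2^2\geq\frac{N}{M}$, it also gives $K\leq\frac{M}{676}\leq\min\{M,\frac{N}{3}\}$.
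Each $|f_n^*e|^2$ is exponentially distributed with mean $\sigma^2$, and so it exceeds $4\sigma^2\log N$ with probability $N^{-4}$.
By Theorem~\ref{thm.conditioning}, Lemma~\ref{lem.interference} and a union bound, the inequalities
\begin{equation*}
\|H[\mathcal{K}]\|_2\leq\tfrac12,
\qquad
\|Hx\|_\infty\leq\alpha:=10\mu_F\|x\|\sqrt{2\log N},
\qquad
\|F^*e\|_\infty\leq\beta:=2\sqrt{\sigma^2\log N}
\end{equation*}
all hold, except with probability at most $2N^{-2}+5N^{-3}<3N^{-2}$.
Assume that they do.

The threshold is $\lambda=\max\{\frac{\alpha}{t},\frac{\beta}{1-t}\}$, and $\mathcal{T}_\sigma(t)\cap\mathcal{T}_\mu(t)=\{n:|x_n|>2\lambda\}$.
Both inclusions therefore follow from
\begin{equation*}
\|F^*y-x\|_\infty=\|Hx+F^*e\|_\infty\leq\alpha+\beta\leq t\lambda+(1-t)\lambda=\lambda.
\end{equation*}
In particular, $d:=\hat{x}-x$ is supported in $\mathcal{K}$, and so $\|(Hd)_{\hat{\mathcal{K}}}\|\leq\|H[\mathcal{K}]d_\mathcal{K}\|\leq\frac12\|d\|$.
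The normal equations $F_{\hat{\mathcal{K}}}^*(F\hat{x}-y)=0$ read $d_{\hat{\mathcal{K}}}=F_{\hat{\mathcal{K}}}^*e-(Hd)_{\hat{\mathcal{K}}}$.
Hence
\begin{equation*}
\|d\|\leq\|d_{\hat{\mathcal{K}}}\|+\|x_{\mathcal{K}\setminus\hat{\mathcal{K}}}\|
\leq\beta|\hat{\mathcal{K}}|^{1/2}+\tfrac12\|d\|+\|x_{\mathcal{K}\setminus\hat{\mathcal{K}}}\|,
\end{equation*}
which rearranges to the first inequality in \eqref{eq.error}.
The second holds because $|\hat{\mathcal{K}}|\leq K$ and $\hat{\mathcal{K}}$ contains $\{n:|x_n|>2\lambda\}$, the locations of the $T$ largest entries of $x$.
\end{proof}

Theorem~\ref{thm.main} contains \cite[Theorem~4]{BCM} in full.
The algorithm, the threshold and the sets $\mathcal{T}_\sigma(t)$ and $\mathcal{T}_\mu(t)$ are the same.
In the hypotheses, the constants $164$ and $c_1=37\mathrm{e}$ are both relaxed to $26$.
In the conclusion, $c_2=2/(1-\mathrm{e}^{-1/2})\approx5.08$ and $c_3=1/(1-\mathrm{e}^{-1/2})\approx2.54$ become $4$ and $2$, and the failure probability $10N^{-1}$ becomes $3N^{-2}$.

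The statement in \cite{BCM} speaks simply of a uniformly random support, with the convention that we recorded in Definition~\ref{def.model}.
The following example shows that the values cannot instead be chosen after the support is seen.

\begin{example}
Take a large Steiner equiangular tight frame with the Strong Coherence Property \cite[Section~3.5]{BCM}, so that $|H_{ij}|=\mu_F$ whenever $i\neq j$.
Given $\mathcal{K}$, pick $n\notin\mathcal{K}$ and set $x_j:=\overline{H_{nj}}/\mu_F$ for $j\in\mathcal{K}$.
Then $(F^*Fx)_n=\mu_F\sqrt{K}\|x\|$.
If $K>200t^{-2}\log N$ and $\sigma$ is small enough, OST selects the false index $n$ with probability close to one.
\end{example}

\end{document}
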